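\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rulethm}{Rule}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ud}{u^\dagger}
\newcommand{\vm}{\hat v^{(m)}}

\begin{document}

\title[A short convergence proof for \texttt{E-IRMGL+}$\Psi$]
{A short convergence proof for graph Laplacian assisted regularization
with repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

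\begin{quote}
\textbf{Abstract.}
Bajpai and Giri showed that a Landweber-type iteration with a graph Laplacian
term, run on averaged measurements and stopped by a statistical discrepancy
principle with a calibrated iteration budget, converges in $p$-th mean for
every $p<2$. We give a short proof that also covers $p=2$ and needs fewer
hypotheses. It compares the output with the exact-data iterate at the same
random index. This removes the need for monotonicity of the noisy iteration
and for a decomposition of the sample space. The same proof treats a heuristic
rule within the budget, with no noise condition. Without calibration we obtain
convergence in probability, and an example shows that the moments can then be
infinite for the heuristic rule.
\end{quote}

\begin{description}
\item[Keywords] iterative regularization, graph Laplacian, repeated
measurements, discrepancy principle, Fej\'er monotonicity.
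\item[MSC codes] 47J06, 47A52, 65J20.
\end{description}

\section{Introduction}

Many reconstruction problems in imaging lead, after discretization, to an
equation
\begin{equation}\label{eq:model}
  \F(u)=v,
\end{equation}
where $\F:\mathcal D(\F)\subset\mathcal U\to\mathcal V$ is a possibly nonlinear
map between finite-dimensional Euclidean spaces. An iterative solver applied to
noisy data has to be stopped early, and the classical theory \cite{HNS} uses the
noise level to decide when. If that level is unknown, one can use a heuristic
rule \cite{HR}. Alternatively, given repeated measurements $v_1,\dots,v_m$, one
can estimate both $v$ and the noise level from the sample \cite{HJP,JW}.

Regularizers built from the graph Laplacian of a preliminary reconstruction were
studied in variational form in \cite{Bianchi} and in iterative form in
\cite{BMG}. Bajpai and Giri \cite{BG} carried the iterative method over to
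nonlinear problems with repeated measurements, under the name
\texttt{E-IRMGL+}$\Psi$. Their main result \cite[Theorem~3.9]{BG} concerns the
output $u^{(m)}_{k_m}$ of the statistical discrepancy principle. It states that,
if the iteration budget satisfies the calibration condition \eqref{eq:budget}
below, then \eqref{eq:model} has a solution $\ud$ with
\[
  \lim_{m\to\infty}\E\|u^{(m)}_{k_m}-\ud\|^p=0\qquad\text{for all }0<p<2 .
\]

Their proof, the only one known to us, follows the pattern of \cite{HNS}, as
does the later analysis of a related method in \cite{SBG}. It establishes
monotonicity of the noisy iteration on an event of high probability, the Cauchy
property of the exact-data iterates $u_k$, mean-square stability, and a uniform
moment bound. It then splits the sample space according to that event and the
value of $k_m$, and recombines the pieces by H\"older's inequality, which loses
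the exponent $2$.

We start instead from
\begin{equation}\label{eq:split}
  u^{(m)}_{k_m}-\ud=\bigl(u^{(m)}_{k_m}-u_{k_m}\bigr)+\bigl(u_{k_m}-\ud\bigr).
\end{equation}
The calibration hypothesis disposes of the first term in one line. The second
term is a deterministic null sequence read at a random index, so we only have to
exclude finitely many values of $k_m$. Convergence of $u_k$ itself follows from
compactness, with no Cauchy estimate. The resulting proof gives $p=2$. It uses
neither the Lipschitz continuity of $\F'$, nor a Lipschitz estimate for the
graph Laplacian, nor the condition $\tau_m\to\infty$ on the discrepancy
parameter.

The ingredients have precedents. The splitting \eqref{eq:split} is standard for
linear methods, and is used at a random parameter with an emergency stop in
\cite[proof of Corollary~3]{HJP}. Lemma~\ref{lem:step} is the computation of
\cite{HNS} as adapted in \cite[Lemma~3.1]{BG}. The compactness argument is the
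usual one for Fej\'er monotone sequences \cite[Chapter~5]{BC}. Summing over the
budget and excluding a fixed stopping index occur as auxiliary steps in
\cite[Proposition~A.2 and Lemma~A.3]{BG}. Our observation is that, through
\eqref{eq:split}, these two steps make the rest of the noisy-data analysis
unnecessary. Everything we use is proved below.

Section~\ref{sec:method} fixes the setting, and Section~\ref{sec:stat} contains
the entire proof of the main theorem. Section~\ref{sec:heur} treats the
heuristic rule, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:app},
which the main theorem does not need, constructs calibrated budgets and proves
convergence in probability without calibration.

\section{The \texttt{E-IRMGL+}$\Psi$ method}\label{sec:method}

\subsection{Images, graphs and the iteration}
Let $\mathcal S$ be a finite set of pixels and $\mathcal U=\mathbb R^{\mathcal S}$.
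Given symmetric weights $g(a,b)\ge0$ and $\lambda>0$, an image $u$ defines the
graph Laplacian
\[
  (\Delta_ux)(a)=\sum_{b\in\mathcal S}g(a,b)\,e^{-|u(a)-u(b)|^2/\lambda}
  \bigl(x(a)-x(b)\bigr).
\]
Any other choice for which $u\mapsto\Delta_uu$ is continuous would serve equally
well.

Fix positive constants $\zeta_0,\zeta_1,\nu_0,\nu_1,\nu_2$. For an image $u$ and
data $y$, write $r=\|\F(u)-y\|$ and $G=\F'(u)^*(\F(u)-y)$. One step of the
method is $T(u,y)=u-\alpha G-\beta\Delta_uu$, where
\begin{equation}\label{eq:ab}
  \alpha=\min\Bigl\{\frac{\zeta_0r}{\|G\|},\zeta_1\Bigr\},\qquad
  \beta=\min\Bigl\{\frac{\nu_0r^2}{\|\Delta_uu\|},
  \frac{\nu_1}{\|\Delta_uu\|},\nu_2\Bigr\},
\end{equation}
with $\alpha=\zeta_1$ if $G=0$ and $\beta=0$ if $\Delta_uu=0$. Let
$\vm=\frac1m\sum_{i=1}^mv_i$, $m\ge2$. An initial reconstructor $\Psi$ supplies
$u^{(m)}_0=\Psi_{\theta_m}(\vm)$ and $u_0=\Psi_\theta(v)$. The noisy and exact
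iterates, and their residuals, are
\begin{align*}
  u^{(m)}_{k+1}&=T(u^{(m)}_k,\vm), & r^{(m)}_k&=\|\F(u^{(m)}_k)-\vm\|,\\
  u_{k+1}&=T(u_k,v), & r_k&=\|\F(u_k)-v\|.
\end{align*}
If a noisy iterate reaches a point where $T$ is undefined, we keep the sequence
constant from then on. Outside $\mathcal D(\F)$ the residual is $+\infty$. As in
\cite{BG}, iterates and stopping indices are understood to be measurable.

\subsection{Assumptions and stopping rules}
Let $\mathcal O$ be the open ball of radius $3\wp>0$ about $u_0$. The following
two assumptions are in force throughout.

\begin{assumption}\label{ass:op}\leavevmode
\begin{enumerate}
\item[(H1)] $\F$ is continuously differentiable on
$\mathcal O\subset\mathcal D(\F)$, and for some $\eta\in[0,1)$,
\[
  \|\F(w)-\F(u)-\F'(u)(w-u)\|\le\eta\|\F(w)-\F(u)\|\qquad(u,w\in\mathcal O).
\]
\item[(H2)] Equation \eqref{eq:model} has a solution $\bar u$ with
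$\|\bar u-u_0\|\le\wp$.
\item[(H3)] The step sizes $\alpha$ of both iterations are at least $\zeta>0$,
and for some $\mathcal H>0$,
\[
  \mathcal C:=\Bigl(1-\eta-\frac{1+\eta}{\mathcal H}\Bigr)\zeta
  -\nu_0(\wp+\nu_1)-\zeta_0^2>0 .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:data}
The $v_i$ are i.i.d.\ with mean $v$ and
$\sigma^2:=\E\|v_1-v\|^2\in(0,\infty)$. Moreover,
$\E\|u^{(m)}_0-u_0\|^2\to0$.
\end{assumption}

\begin{remark}
These conditions are contained in the hypotheses of \cite{BG}; see
Assumptions~2.3, 2.5, 3.6 and formulas (9), (11) there. In \cite{BG}, (H1) and
(H2) are stated with center $u^{(m)}_0$ and are also used with center $u_0$. The
first version implies ours. Indeed, take a sample point and a subsequence along
which $u^{(m)}_0\to u_0$. Each compact subset of $\mathcal O$ eventually lies in
the ball of radius $3\wp$ about $u^{(m)}_0$, and solutions within $\wp$ of
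$u^{(m)}_0$ accumulate at a solution within $\wp$ of $u_0$.
\end{remark}

Put $\delta_m=\|\vm-v\|$ and $z_m^2=\frac1{m-1}\sum_{i=1}^m\|v_i-\vm\|^2$, so
that $\E\delta_m^2=\sigma^2/m$ and $\E z_m^2=\sigma^2$.

\begin{definition}
A \emph{budget} is a deterministic sequence of nonnegative integers
$K_m\to\infty$. It is \emph{calibrated} if
\begin{equation}\label{eq:budget}
  (K_m+1)\max_{0\le j\le K_m}a_{j,m}\to0,
  \qquad\text{where } a_{j,m}:=\E\|u^{(m)}_j-u_j\|^2 .
\end{equation}
\end{definition}

Condition \eqref{eq:budget} is exactly the hypothesis imposed on
$K_{\max}(m)=K_m$ in \cite[Theorem~3.9]{BG}.

\begin{rulethm}[Heuristic principle]\label{rule:heur}
Fix $\varrho\ge1$. Let $k_m^*$ be a minimizer of
$\Omega_m(k):=(k+\varrho)(r^{(m)}_k)^2$, either over all $k\ge0$ (in which case
the rule presupposes that one exists) or over $0\le k\le K_m$.
\end{rulethm}

\begin{rulethm}[Statistical discrepancy principle]\label{rule:stat}
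Fix $\tau_m>0$ with $\tau_m/\sqrt m\to0$, and put $t_m=\tau_mz_m/\sqrt m$. Let
$k_m$ be the first $k\le K_m$ with $r^{(m)}_k\le t_m$, or $K_m$ if there is none.
\end{rulethm}

\section{Convergence analysis under the statistical discrepancy principle}
\label{sec:stat}

\subsection{One step of the method}
The main theorem needs the next estimate only for $y=v$. In that case its last
term is nonpositive and can be dropped.

\begin{lemma}\label{lem:step}
Let $u,w\in\mathcal O$ satisfy $\F(w)=v$ and $\|u-w\|\le\wp$. Let
$y\in\mathcal V$ and $\delta=\|y-v\|$, and suppose that $\alpha\ge\zeta$ in
\eqref{eq:ab}. Then
\[
  \|T(u,y)-w\|^2\le\|u-w\|^2-2\mathcal Cr^2
  +2(1+\eta)\alpha r\Bigl(\delta-\frac r{\mathcal H}\Bigr).
\]
\end{lemma}

\begin{proof}
By (H1), $F'_*:=\F'(u)(u-w)$ satisfies
$\|F'_*-(\F(u)-y)\|\le\eta(r+\delta)+\delta$. Taking the inner product of $F'_*$
with $\F(u)-y$ gives
\[
  \langle G,u-w\rangle\ge(1-\eta)r^2-(1+\eta)r\delta
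  =\Bigl(1-\eta-\frac{1+\eta}{\mathcal H}\Bigr)r^2
  -(1+\eta)r\Bigl(\delta-\frac r{\mathcal H}\Bigr).
\]
By \eqref{eq:ab}, $\|\alpha G\|\le\zeta_0r$ and
$\|\beta\Delta_uu\|\le\min\{\nu_0r^2,\nu_1\}$. Expanding the square therefore
yields
\[
  \|T(u,y)-w\|^2\le\|u-w\|^2-2\alpha\langle G,u-w\rangle
  +2\wp\nu_0r^2+2(\zeta_0^2+\nu_0\nu_1)r^2 .
\]
Combine the two displays and use $\alpha\ge\zeta$ and (H3).
\end{proof}

\subsection{Convergence for exact data}

\begin{lemma}\label{lem:exact}
The iterates $u_k$ stay within $2\wp$ of $u_0$ and converge to a solution $\ud$
of \eqref{eq:model}. Moreover, $\sum_kr_k^2<\infty$, and $r_j>0$ whenever
$u_j\ne\ud$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} with $y=v$ and $w=\bar u$ shows inductively that
$\|u_k-\bar u\|\le\wp$, and then that $2\mathcal C\sum_kr_k^2\le\wp^2$. Since
$\mathcal U$ is finite-dimensional, $(u_k)$ has a cluster point
$\ud\in\mathcal O$. It solves \eqref{eq:model} because $r_k\to0$. By
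Lemma~\ref{lem:step} with $w=\ud$, the distance $\|u_k-\ud\|$ is nonincreasing
as soon as it is at most $\wp$. It tends to zero along a subsequence, so
$u_k\to\ud$. Finally, if $r_j=0$, then $T(u_j,v)=u_j$ by \eqref{eq:ab}, and
hence $u_j=\ud$.
\end{proof}

From now on, $\ud$ denotes this limit.

\subsection{Convergence for noisy data}
Call a sequence of finite random indices $n_m$ \emph{admissible} if there are a
budget $K_m$ and random variables $s_m\to0$ in probability such that
$r^{(m)}_{n_m}\le s_m$ whenever $n_m<K_m$. The indices $k_m$ of
Rule~\ref{rule:stat} are admissible, since $\E t_m^2=\sigma^2\tau_m^2/m\to0$.

\begin{lemma}\label{lem:index}
Suppose that $u^{(m)}_j\to u_j$ in probability for each fixed $j$. If $n_m$ is
admissible, then $\E\|u_{n_m}-\ud\|^2\to0$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. By Lemma~\ref{lem:exact}, the set
$J=\{j:\|u_j-\ud\|^2>\varepsilon\}$ is finite and $r_j>0$ for $j\in J$. For such
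$j$, continuity of $\F$ gives $r^{(m)}_j-s_m\to r_j>0$ in probability. Once
$K_m>j$, we thus have $\PP(n_m=j)\le\PP(r^{(m)}_j\le s_m)\to0$. Consequently
\[
  \E\|u_{n_m}-\ud\|^2\le\varepsilon+\sum_{j\in J}\|u_j-\ud\|^2\,\PP(n_m=j)
  \longrightarrow\varepsilon .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:op} and \ref{ass:data} hold, and let $k_m$ be given by
Rule~\ref{rule:stat} with a calibrated budget. Then
\[
  \lim_{m\to\infty}\E\|u^{(m)}_{k_m}-\ud\|^p=0\qquad\text{for all }0<p\le2,
\]
and hence $u^{(m)}_{k_m}\to\ud$ in probability. The same holds for any
admissible indices bounded by a calibrated budget.
\end{theorem}

\begin{proof}
Since $k_m\le K_m$, condition \eqref{eq:budget} gives
\[
  \E\|u^{(m)}_{k_m}-u_{k_m}\|^2\le\sum_{j=0}^{K_m}a_{j,m}\to0 .
\]
It also gives $a_{j,m}\to0$ for each fixed $j$, so $\E\|u_{k_m}-\ud\|^2\to0$ by
Lemma~\ref{lem:index}. Now \eqref{eq:split} proves the claim for $p=2$, and
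Jensen's inequality gives it for $p<2$. We used only that $k_m$ is admissible
and at most $K_m$.
\end{proof}

This completes the proof of \cite[Theorem~3.9]{BG}.

\section{Convergence analysis under the heuristic rule}\label{sec:heur}

The companion result \cite[Theorem~4.6]{BG} asserts convergence in $p$-th mean,
$p<2$, for Rule~\ref{rule:heur} under the noise condition
\begin{equation}\label{eq:noise}
  \PP\bigl(r^{(m)}_k\ge\kappa\delta_m\text{ for all }k\bigr)\to1
  \qquad\text{for some }\kappa>0 .
\end{equation}
It is stated for an unrestricted search, but its proof reuses a moment bound
that was obtained only for indices within a calibrated budget. We treat the two
cases separately. Example~\ref{ex} shows that the unrestricted statement needs
an additional hypothesis.

\begin{theorem}\label{thm:heur}
Let Assumptions~\ref{ass:op} and \ref{ass:data} hold.
\begin{enumerate}
\item[(i)] If $k_m^*$ minimizes $\Omega_m$ over $0\le k\le K_m$ for a calibrated
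budget, then $\E\|u^{(m)}_{k_m^*}-\ud\|^2\to0$. Condition \eqref{eq:noise} is
not required.
\item[(ii)] If $k_m^*$ minimizes $\Omega_m$ over all $k\ge0$ and
\eqref{eq:noise} holds, then $u^{(m)}_{k_m^*}\to\ud$ in probability. If also
$\limsup_m\E\|u^{(m)}_{k_m^*}\|^2<\infty$, for instance if the outputs stay
within $3\wp$ of $u^{(m)}_0$, then the convergence holds in $p$-th mean for all
$0<p<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. Since $\sum_kr_k^2<\infty$ and
$\sum_k(k+\varrho)^{-1}=\infty$, some $k$ satisfies
$(k+\varrho)r_k^2<\varepsilon$. In both cases, minimality and
Lemma~\ref{lem:stab} give, for large $m$,
\[
  \PP(\Omega_m(k_m^*)>\varepsilon)\le\PP(\Omega_m(k)>\varepsilon)\to0 .
\]
Thus $\Omega_m(k_m^*)\to0$ in probability, and $k_m^*$ is admissible with
$s_m=\Omega_m(k_m^*)^{1/2}$. Theorem~\ref{thm:main} now gives (i).

On the event in \eqref{eq:noise} we have
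$k_m^*\delta_m^2\le\kappa^{-2}\Omega_m(k_m^*)$. So
Proposition~\ref{prop:free} gives the first claim of (ii). Bounded second
moments make the $p$-th powers of the error uniformly integrable for $p<2$,
which gives the second claim.
\end{proof}

\begin{example}\label{ex}
Take $\mathcal U=\mathbb R$, so that $\Delta_u=0$, and $\mathcal V=\mathbb R^2$.
Put $b_1=4$, $M_n=\exp(b_n^3)$ and $b_{n+1}=3M_n$. Let $c(u)=2M_n$ on
$(b_n,2b_n)$, $c(u)=M_n$ on $(M_n,2M_n)$, and $c(u)=0$ elsewhere. Define
$\F(u)=(u-c(u),0)$ on $\mathbb R$ with the endpoints of these intervals removed.
Let $v=0$, $\Psi\equiv0$, and $v_i=(\xi_i,\xi_i)$ with independent standard
normal $\xi_i$. Then $\ud=0$ and $\vm=(s,s)$ with $s\sim N(0,1/m)$. Choose
\[
  \wp=1,\quad \eta=0,\quad \mathcal H=4,\quad
  \zeta=\zeta_0=\zeta_1=\tfrac12,\quad
  \nu_0=\nu_1=\nu_2=\tfrac1{20},\quad \varrho=3 .
\]
The map $\F$ is linear on $(-4,4)$, every step size equals $\frac12$, and
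$\mathcal C>0$. Also $r^{(m)}_k\ge|s|=\delta_m/\sqrt2$ for all $k$. Hence all
operator, initializer and noise assumptions of \cite{BG} hold, and the
unrestricted minimizer $k_m^*$ exists almost surely.

If $2b_n<s<4b_n$, then $u^{(m)}_1=s/2$ and $u^{(m)}_2=M_n+3s/4$. Therefore
\[
  \Omega_m(0)=6s^2,\quad \Omega_m(1)>8s^2,\quad
  \Omega_m(2)=\tfrac{85}{16}s^2,\quad \Omega_m(k)\ge6s^2\quad(k\ge3),
\]
so $k_m^*=2$. This event has probability at least $\exp(-8mb_n^2)$. For every
$m$ and every $p>0$, it follows that
\[
  \E|u^{(m)}_{k_m^*}|^p\ge\sup_n\exp(pb_n^3-8mb_n^2)=\infty .
\]
\end{example}

\section{Concluding remarks}\label{sec:concl}

Within a calibrated budget, the noisy trajectory follows the exact one uniformly
in mean square. A stopping rule then only has to avoid stopping too early, and
both rules of \cite{BG} achieve this by asking for a small residual.
Monotonicity of the noisy iteration, the condition $\tau_m\to\infty$ and the
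noise condition \eqref{eq:noise} become relevant only when the calibration is
dropped. The finite dimension assumed in \cite{BG} enters
Section~\ref{sec:stat} at one place, the choice of a cluster point in
Lemma~\ref{lem:exact}.

\appendix
\section{Stability and the role of the budget}\label{sec:app}

Calibration is a hypothesis of Theorem~\ref{thm:main}, as it is in \cite{BG}.
Here we do not assume it. We show when it can be met and what remains true
without it.

\begin{lemma}[Stability]\label{lem:stab}
For each fixed $k$, $u^{(m)}_k\to u_k$ and $r^{(m)}_k\to r_k$ in probability.
\end{lemma}

\begin{proof}
Let $P_s$ be the projection onto the closed ball of radius $s\ge0$ about the
origin. The map $(s,x)\mapsto P_s(x)$ is continuous, and \eqref{eq:ab} says that
\[
  T(u,y)=u-P_{\zeta_0r}(\zeta_1G)-P_{\min\{\nu_0r^2,\nu_1\}}(\nu_2\Delta_uu).
\]
Hence $T$ is continuous on the open set $\mathcal O\times\mathcal V$, which
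contains every $(u_k,v)$. Since $(u^{(m)}_0,\vm)\to(u_0,v)$ in probability, both
claims follow by induction and continuity.
\end{proof}

\begin{lemma}[Existence of calibrated budgets]\label{lem:cal}
Suppose that $\|\F(u)\|\le c(1+\|u\|)$ at all noisy iterates
$u\in\mathcal D(\F)$, with a deterministic constant $c$. Then a calibrated
budget exists.
\end{lemma}

\begin{proof}
Fix $k$. Put $Y_m=\|u^{(m)}_k-u_k\|$ and $X_m=\|u^{(m)}_0-u_0\|+\delta_m$, so
that $\E X_m^2\to0$. A step has length at most $\zeta_0r+\nu_1$, so induction on
$k$ gives a constant $c_k$ with $Y_m\le c_k(1+X_m)$. Hence
$Y_m\le\min\{Y_m,c_k\}+c_kX_m$. By Lemma~\ref{lem:stab} and bounded convergence,
$a_{k,m}=\E Y_m^2\to0$.

Now diagonalize, as in \cite[Lemma~A.1]{BG}. Let $K_m$ be the largest $K\le m$
with $\max_{j\le K}a_{j,m}\le(K+1)^{-2}$, or $0$ if there is none. Then
$K_m\to\infty$ and \eqref{eq:budget} holds.
\end{proof}

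The growth condition holds for linear or globally Lipschitz $\F$. It also holds
when the noisy iterates stay in the ball on which \cite{BG} assumes $\F'$ to be
bounded, as the proof of \cite[Lemma~3.8]{BG} tacitly requires. It cannot simply
be omitted, since $a_{2,m}=\infty$ in Example~\ref{ex}.

The last result uses the familiar fact that a noisy step increases the squared
error by at most a constant times $\delta_m^2$; compare \cite[Lemma~3.5]{JW} and
\cite[Lemma~4.4]{BG}.

\begin{proposition}[Convergence without calibration]\label{prop:free}
Let $n_m$ be admissible, and let $N_m$ be the number of indices $j<n_m$ with
$r^{(m)}_j<\mathcal H\delta_m$. If $N_m\delta_m^2\to0$ in probability, then
$u^{(m)}_{n_m}\to\ud$ in probability. If $\tau_m\to\infty$, this applies to
Rule~\ref{rule:stat} with an arbitrary budget.
\end{proposition}

\begin{proof}
Fix $0<\varepsilon<\wp$, choose $k$ with $\|u_k-\ud\|\le\varepsilon/4$, and put
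$\ell=\min\{k,n_m\}$. Then
\[
  \|u^{(m)}_\ell-\ud\|\le\max_{j\le k}\|u^{(m)}_j-u_j\|+\|u_{n_m}-\ud\|
  +\varepsilon/4 .
\]
By Lemmas~\ref{lem:stab} and \ref{lem:index} and the hypothesis on $N_m$, the
event
\[
  \bigl\{\|u^{(m)}_\ell-\ud\|\le\varepsilon/2,\quad
  \zeta_1\mathcal HN_m\delta_m^2\le\varepsilon^2/2\bigr\}
\]
has probability tending to one. Any iterate within $\varepsilon$ of $\ud$ lies
in $\mathcal O$, so Lemma~\ref{lem:step} applies to it with $w=\ud$. The last
term in that lemma is nonpositive if $r\ge\mathcal H\delta$. It is always at
most $\zeta_1\mathcal H\delta^2$, because
$r(\delta-r/\mathcal H)\le\mathcal H\delta^2/4$. On the above event, induction
on $j$ therefore gives
\[
  \|u^{(m)}_j-\ud\|^2\le\frac{\varepsilon^2}4
  +\zeta_1\mathcal H\delta_m^2\,\#\{i<j:r^{(m)}_i<\mathcal H\delta_m\}
  <\varepsilon^2\qquad(\ell\le j\le n_m).
\]
Taking $j=n_m$ proves the first claim.

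For Rule~\ref{rule:stat} we have $N_m=0$ unless $t_m<\mathcal H\delta_m$. The
law of large numbers gives $z_m\to\sigma$ almost surely, so by Chebyshev's
inequality
\[
  \PP(t_m<\mathcal H\delta_m)\le\PP(z_m<\sigma/2)+4\mathcal H^2/\tau_m^2\to0 .
  \qedhere
\]
\end{proof}

\end{document}
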